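# Matching lower bounds for the concentration of superquadratic dynamic risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangpi derived concentration inequalities for risk measures given by BSDEs and asked whether his class of Lipschitz claims can be enlarged. We answer this for claims $f(W_1)$, with $f$ Borel of at most linear growth, and for generators $G(|z|)$, with $G$ convex and $G(x)/x^m$ nondecreasing for some $m>2$. The function $G$ may grow arbitrarily fast. For small positions, the liquidity risk profile is bounded above and below by one explicit functional of a sup-convolution of $f$, up to a rescaling of the position and an exponentially small error. For $G(x)=x^m$, this characterizes the claims with profile at most $K\lambda^m$. A Besov condition is necessary, and in dimension $d$ it is sufficient if and only if $m>d+2$. We also find the exact order of the profile for Hölder classes and for the digital option.

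**MSC:** 60H10, 60E15, 91G70. **Keywords:** dynamic risk measures, liquidity risk, superquadratic BSDEs, concentration inequalities, face-lifting.

## 1. Introduction

This note asks which claims $X$ satisfy a concentration inequality

$$\mathcal E(\lambda X)\le \lambda E[X]+l(\lambda),\qquad \lambda\ge0,$$

when $\mathcal E$ comes from a backward stochastic differential equation (BSDE). Lacker [9] proposed such inequalities as bounds on the *liquidity risk profile* $\lambda\mapsto\mathcal E(\lambda X)$, which records how the capital requirement depends on the size of a position. Tangpi [10] studied them for Lipschitz functionals of Brownian motion. He raised two questions: whether the class of claims can be enlarged, and whether the generator can grow faster than quadratically. Bayraktar and Lim [2] recently obtained quadratic bounds for stochastic integrals. These results are upper bounds. We prove a lower bound that matches the upper one claim by claim, and so identify how far the class of claims can be enlarged.

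Let $W$ be the canonical $d$-dimensional Brownian motion on $[0,1]$ under the Wiener measure $P$. We take the generator $G(|z|)$, where $G:[0,\infty)\to[0,\infty)$ is convex, is not identically zero, and satisfies, for some $m>2$,

$$G(sx)\le s^mG(x)\qquad\text{for all }x\ge0,\ 0\le s\le1. \tag{H}$$

Let $G^*(y):=\sup_{x\ge0}(xy-G(x))$. For $Q\sim P$, let $q$ be the drift of $W$ under $Q$. For $X\in L^2$ put

$$\mathcal E(X):=\sup_Q\big(E_Q[X]-\alpha(Q)\big),\qquad \alpha(Q):=E_Q\int_0^1G^*(|q_t|)\,dt,$$

where $Q\sim P$ has bounded density. This is the dual representation [7] of the minimal supersolution used in [10], and we take it as the definition.

Write $\gamma$ for the standard Gaussian measure, $\varphi_\tau$ for the density of $W_\tau$, and $H_\tau f:=f*\varphi_\tau$. For Borel $f$ of at most linear growth, $f(W_1)=\gamma(f)+\int_0^1Z^f\,dW$ with $Z^f_t:=\nabla H_{1-t}f(W_t)$. Set

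$$L(f):=\mathcal E(f(W_1))-\gamma(f),\qquad I(f):=E\int_0^1G(|Z_t^f|)\,dt.$$

The generator determines a modulus of continuity $\omega$ by $\omega(0):=0$ and

$$\omega(\delta):=\delta^2G^*(1/\delta)\quad(0<\delta\le1),\qquad \omega(\delta):=G^*(1)\delta\quad(\delta\ge1).$$

Define

$$f^\sharp(x):=\operatorname*{ess\,sup}_y\Big(f(y)-\tfrac12\omega(|x-y|)\Big),\qquad \Delta(f):=\gamma(f^\sharp-f),\qquad \Psi(f):=\Delta(f)+I(f^\sharp).$$

The definition of $\Psi$ involves no BSDE and no control problem.

**Theorem 1.1.** *Assume (H). There are $c,C>0$, depending only on $m$, $d$ and $G^*(1)$, such that for every Borel $f$ with $|f(x)|\le1+|x|$ and every $0<\lambda\le c$,*

$$L(c\lambda f)\le\Psi(\lambda f)\le L(C\lambda f)+e^{-c/\lambda}.$$

Small positions are where the regularity of $f$ matters. Indeed, $E_Q|W_1|\le\sqrt d+E_Q\int_0^1|q|\,dt$, so every $f$ as in the theorem satisfies

$$L(\lambda f)\le2(1+\sqrt d)\lambda+G(\lambda),\qquad\lambda\ge0. \tag{1.1}$$

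For $f(x)=x_1$ one has $L(\lambda f)=G(\lambda)$. In particular, the quadratic bound stated for superquadratic generators in the arXiv version of [10] can hold only for bounded $\lambda$. For $G(x)=x^m$ the natural choice is $l(\lambda)=K\lambda^m$, and by (3.1) below no non-constant claim of our class has a smaller order at zero.

**Theorem 1.2.** *Let $G(x)=x^m$ with $m>2$, and let $f$ be Borel of at most linear growth. There is $K<\infty$ with*

$$\mathcal E(\lambda f(W_1))\le\lambda E[f(W_1)]+K\lambda^m\quad\text{for all }\lambda\ge0 \tag{1.2}$$

*if and only if both of the following hold:*

(a) *$E\int_0^1|Z_t^f|^m\,dt<\infty$;*

(b) *$\Delta(\lambda f)=O(\lambda^m)$ as $\lambda\downarrow0$.*

*If $m>d+2$, then (a) implies (b). If $2<m\le d+2$, there is a bounded continuous $f$ satisfying (a) with $\limsup_{\lambda\downarrow0}\lambda^{-p}L(\lambda f)=\infty$ for every $p>1$.*

Condition (a) describes a Gaussian Besov space of smoothness $1-2/m$; see Geiss and Toivola [8]. Path-dependent claims and random generators are not treated here.

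Several ingredients have antecedents. Passing from $f$ to $f^\sharp$ is a version of the face-lifting of Broadie, Cvitanić and Soner [4] for portfolio constraints. For $G(x)=x^m$, the modulus $\omega$ has the Hölder exponent $(m-2)/(m-1)$ found for superquadratic Hamiltonians by Capuzzo Dolcetta, Leoni and Porretta [5]. Delbaen, Hu and Bao [6] showed that superquadratic BSDEs can be ill-posed. The fixed point in Lemma 2.1 is the usual construction of mild solutions, as in [3]. Backhoff-Veraguas, Lacker and Tangpi [1] exploited the finite subquadratic cost of Brownian bridges. Our lower bound rests on a localized form of that fact: a displacement $D$ of $W_1$, chosen with knowledge of $W_1$, can be carried out on half of the probability mass at a cost of order $\omega(|D|)$.

Section 2 proves Theorem 1.1. Section 3 proves Theorem 1.2 and treats Hölder claims, transport-type inequalities and digital options.

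## 2. Two-sided bounds on the liquidity risk profile

**2.1 Preliminaries.** Put $r:=m/(m-1)\in(1,2)$ and $\beta:=2-r=(m-2)/(m-1)$. By (H), $G^*$ is finite and positive on $(0,\infty)$, and

$$G^*(sy)\le s^rG^*(y)\qquad(s\ge1). \tag{2.1}$$

We also have

$$G\big(G^*(y)/y\big)\le G^*(y),\qquad G^*\big(G(x)/x\big)\le G(x). \tag{2.2}$$

For the first inequality, write its left side as $\sup_u(uG^*(y)/y-G^*(u))$ and note that the terms with $u\ge y$ are nonpositive. The second is symmetric.

By convexity and (2.1), $\omega(\delta)/\delta$ is nonincreasing and $\omega(\delta)/\delta^\beta$ is nondecreasing. Hence $\omega$ is continuous, increasing and subadditive, and $\omega(\delta)\ge G^*(1)\delta$. Put $b(\tau):=\omega(\sqrt\tau)/\sqrt\tau$. Since $(1-\beta)/2\le1/m$, for $s,\tau\in(0,1]$ we obtain

$$G(b(\tau))\le G^*(\tau^{-1/2})=\frac{b(\tau)}{\sqrt\tau},\qquad b(s\tau)\le s^{-1/m}b(\tau),\qquad\int_0^\tau G^*(u^{-1/2})\,du\le\frac2\beta\,\omega(\sqrt\tau). \tag{2.3}$$

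Call $h$ *regular* if $|h(x)-h(y)|\le\frac12\omega(|x-y|)$ for all $x,y$. When $f^\sharp$ is finite, it is regular and $f^\sharp\ge f$ a.e. For bounded $\phi$ and regular $h$,

$$|\nabla H_\tau\phi|\le\tau^{-1/2}(H_\tau\phi^2)^{1/2},\qquad|\nabla H_\tau h|\le b(\tau). \tag{2.4}$$

Both follow from $e\cdot\nabla H_\tau\phi(x)=\tau^{-1/2}E[\phi(x+\sqrt\tau\zeta)\,\zeta\cdot e]$, where $\zeta\sim\gamma$ and $|e|=1$. For the second, subtract $h(x+\sqrt\tau(\zeta-(\zeta\cdot e)e))$, which is independent of $\zeta\cdot e$, and use $\omega(s\delta)\le(1+s)\omega(\delta)$.

The functional $L$ is convex and nonnegative with $L(0)=0$. Thus $KL(f)\le L(Kf)$ for $K\ge1$. Moreover, $E_Q[X]\le\mathcal E(X)+\alpha(Q)$ holds for every $Q\sim P$ with density in $L^2$. To see this, stop the density process when it reaches $n$, which does not increase $\alpha$, and let $n\to\infty$.

**2.2 The upper bound.**

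**Lemma 2.1.** *There is $\varepsilon\in(0,1/4]$, depending only on $m$, such that $L(\varepsilon h)\le I(h)$ for every regular $h$.*

*Proof.* Let $k(s):=(s(1-s))^{-1/2}$ and $\kappa:=\int_0^1k(s)s^{-1/m}ds$, which is finite because $m>2$. Choose $\varepsilon\le1/4$ so that $\vartheta:=2(4\varepsilon)^{m-1}$ satisfies $4\vartheta\kappa\le1$. By convexity, (H) and (2.3), the Lipschitz constant of $G$ on $[0,2\varepsilon b(\tau)]$ is at most

$$\frac{G(4\varepsilon b(\tau))}{2\varepsilon b(\tau)}\le\frac{\vartheta}{\sqrt\tau}.$$

Consider the Borel vector fields $p(\tau,x)$, $\tau\in(0,1]$, with $|p(\tau,\cdot)|\le2\varepsilon b(\tau)$. They form a complete space for the distance $\sup|p-p'|/b$. By (2.3) and (2.4), the map

$$p\mapsto\varepsilon\nabla H_\tau h+\int_0^\tau\nabla H_{\tau-u}\,G(|p(u,\cdot)|)\,du$$

preserves this space and has Lipschitz constant at most $\vartheta\kappa\le1/4$. Let $p$ be its fixed point, and put

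$$Z_t:=p(1-t,W_t),\qquad A:=\int_0^1G(|Z_t|)\,dt.$$

By (2.3), $A$ and $\int_0^1|Z|^2dt$ are bounded. Represent each $G(|Z_u|)$ as its mean plus a stochastic integral and apply the stochastic Fubini theorem. This gives

$$\varepsilon h(W_1)+A=\varepsilon\gamma(h)+E[A]+\int_0^1Z\,dW.$$

Take the expectation under $Q$ and use $Z\cdot q-G(|Z|)\le G^*(|q|)$. It follows that $L(\varepsilon h)\le E[A]$.

It remains to bound $E[A]$. Let $R:=Z-\varepsilon Z^h$ and $\tau=1-t$. By (2.4) and the Markov property,

$$|R_t|\le\vartheta\int_0^1k(s)\,E\big[|Z_{1-s\tau}|^2\mid\mathcal F_t\big]^{1/2}ds.$$

Since $G(x)/x^2$ is nondecreasing, $G(U)\ge G(a)(U^2/a^2-1)$ for $U\ge0$ and $a>0$. Taking $a=\frac12E[U^2]^{1/2}$ gives $G(\frac12E[U^2]^{1/2})\le E[G(U)]$, and the same holds conditionally. Jensen's inequality for the probability density $w(s):=k(s)s^{-1/m}/\kappa$, together with $G(s^{1/m}x)\le sG(x)$, therefore yields

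$$G(2|R_t|)\le\int_0^1w(s)\,s\,E\big[G(|Z_{1-s\tau}|)\mid\mathcal F_t\big]\,ds.$$

Integrating over $\tau$ and taking expectations, we get $E\int_0^1G(2|R|)\,dt\le E[A]$. By convexity, $E[A]\le\frac12I(2\varepsilon h)+\frac12E[A]$. Hence $E[A]\le I(h)$. ∎

**2.3 The lower bound.** The two terms of $\Psi$ need different test measures.

**Lemma 2.2.** *For regular $h$ and Borel $f$ of at most linear growth,*

$$I(h)\le(2+4/\beta)\Big(\gamma(|h-f|)+\min\{L(2f),I(2f)\}\Big).$$

*Proof.* Let $Z:=Z^h$ and $p:=G(|Z|)Z/|Z|^2$, with $p=0$ where $Z=0$. By (2.2)–(2.4),

$$p\cdot Z=G(|Z|),\qquad G^*(|p|)\le G(|Z|),\qquad|p_t|\le(1-t)^{-1/2}.$$

Let $N:=\int p\,dW$ on $[0,1)$ and $\sigma:=\inf\{t<1:|N_t|=1\}\wedge1$. The stopped martingale is bounded, so $N_\sigma$ is well defined. Put

$$J:=E\int_0^\sigma G(|Z|)\,dt=E[N_\sigma h(W_1)],$$

which is finite by (2.3).

We first show that stopping loses only a constant factor. The function $\chi(t):=\omega(\sqrt{1-t})$ decreases to $\chi(1)=0$. Since $G^*(y)/y^2$ is nonincreasing, $\chi(t)|p_t|^2\le G^*(|p_t|)$. Itô's formula gives

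$$E[\chi(\sigma)]=E[\chi(\sigma)N_\sigma^2]\le E\int_0^\sigma\chi|p|^2dt\le J.$$

By (2.3) and (2.4), $\int_\sigma^1G(|Z|)\,dt\le(2/\beta)\chi(\sigma)$. Thus $I(h)\le(1+2/\beta)J$.

Next, $J\le\gamma(|h-f|)+E[N_\sigma f(W_1)]$, and we bound the last term in two ways. Young's inequality gives

$$E[N_\sigma f(W_1)]=E\int_0^\sigma p\cdot Z^f\,dt\le\tfrac12J+\tfrac12I(2f).$$

Alternatively, let $Q$ have the density process $M_t:=1+N_{t\wedge\sigma}/2\in[1/2,3/2]$. By convexity,

$$\alpha(Q)=E\int_0^\sigma M\,G^*\Big(\frac{|p|}{2M}\Big)dt\le\frac J2.$$

Hence $E[N_\sigma f(W_1)]=E_Q[2f(W_1)]-\gamma(2f)\le L(2f)+J/2$. In both cases $J/2$ can be absorbed on the left. ∎

**Lemma 2.3.** *There is $K\ge1$, depending only on $m$ and $d$, with the following property. Let $D=D(W_1)$ be a Borel function of $W_1$ with finitely many values in $\mathbb R^d$ and $|D|\le1/(1+|W_1|)$. Then every Borel $f$ of at most linear growth satisfies*

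$$E[f(W_1+D)-f(W_1)]\le L(2f)+K\,E[\omega(|D|)].$$

*Proof.* Define the anticipating perturbation

$$u_t:=\frac D{|D|^2}1_{\{t>1-|D|^2\}},\qquad W'_t:=W_t+\int_0^tu_s\,ds,$$

with $u=0$ if $D=0$. Then $W'_1=W_1+D$. Let $Q:=\frac12(P+\operatorname{Law}(W'))$. The law of $W'$ is dominated by a finite sum of Cameron–Martin shifts of $P$. Therefore $Q\sim P$, its density is in $L^2$, and $E_Q\int_0^1|q|^2dt<\infty$. The left side of the claimed inequality equals $E_Q[2f(W_1)]-\gamma(2f)$. It thus suffices to prove $\alpha(Q)\le K\,E[\omega(|D|)]$.

Let $v_t:=(W_1-W_t)/(1-t)$. Under $P$, the process $W-\int v\,dt$ is a martingale for the filtration enlarged by $W_1$, and $W'$ is adapted to that filtration. For every bounded predictable path functional $z$ we claim that

$$2E_Q\int_0^1z\cdot q\,dt=E\int_0^1\big(z_t(W')\cdot(v_t+u_t)-z_t(W)\cdot v_t\big)\,dt. \tag{2.5}$$

For simple $z$, the left side is $E\int z(W')\,dW'+E\int z(W)\,dW$. The second term is zero, so we may reverse its sign, and the martingale property then gives (2.5). The general case follows by a monotone class argument.

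The integrand on the right of (2.5) vanishes for $t\le1-|D|^2$, because $W'$ and $W$ agree up to that time. Applying Young's inequality to both products, we obtain

$$E_Q\int_0^1\big(z\cdot q-G(|z|)\big)\,dt\le E\int_{1-|D|^2}^1G^*(|v_t|+|u_t|)\,dt.$$

By monotone convergence, the supremum of the left side over $z$ is $\alpha(Q)$.

Given $W_1$, the vector $v_t$ is distributed as $W_1+\sqrt{t/\tau}\,\zeta$, where $\tau=1-t$ and $\zeta\sim\gamma$. For $\tau<|D|^2$, both $|W_1|$ and $|u_t|$ are at most $1/|D|\le\tau^{-1/2}$. By (2.1), for such $\tau$,

$$E\big[G^*(|v_t|+|u_t|)\mid W_1\big]\le E[(2+|\zeta|)^r]\,G^*(\tau^{-1/2}).$$

The last inequality in (2.3) gives the result with $K:=(2/\beta)E[(2+|\zeta|)^r]$. ∎

*Proof of Theorem 1.1.* Let $\lambda\le G^*(1)/4$, and put

$$\varrho^2:=\frac{G^*(1)}{8\lambda},\qquad B:=\{x:1+|x|\le\varrho\},\qquad\Gamma(x,D):=\lambda f(x+D)-\lambda f(x)-\tfrac12\omega(|D|).$$

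The growth bound on $f$ gives $\Gamma(x,D)\le2\lambda(1+|x|)-\frac14G^*(1)|D|$. Consequently $h:=(\lambda f)^\sharp$ is finite, and

$$\Gamma(x,D)>0\ \text{ and }\ x\in B\quad\Longrightarrow\quad|D|\le\frac1\varrho\le\frac1{1+|x|}. \tag{2.6}$$

The same bound and the Gaussian tail give, for small $\lambda$,

$$\gamma\big((h-\lambda f)1_{B^c}\big)\le e^{-c'/\lambda}, \tag{2.7}$$

where $c'>0$ depends only on $d$ and $G^*(1)$.

Monotonicity of $\mathcal E$ and Lemma 2.1 give

$$L(\varepsilon\lambda f)\le L(\varepsilon h)+\varepsilon\Delta(\lambda f)\le\Psi(\lambda f).$$

This proves the first inequality.

For the second, recall that $A+\mathbb Q^d$ has full measure whenever $A$ has positive measure. Apply this to the sets $A=U\cap\{f>a\}$, with $U$ a rational ball and $a$ rational. It follows that, for a.e. $x$,

$$h(x)-\lambda f(x)\le\sup_{D\in\mathbb Q^d}\Gamma(x,D).$$

Enumerate $\mathbb Q^d$ starting with $0$. For $x\in B$, let $D_n(x)$ be the first maximizer of $\Gamma(x,\cdot)$ among the first $n$ vectors. Put $D_n=0$ outside $B$. By (2.6), Lemma 2.3 applies to $D_n(W_1)$. Using it with the function $2K\lambda f$ yields

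$$E[\Gamma(W_1,D_n(W_1))]\le\frac{L(4K\lambda f)}{2K}.$$

Monotone convergence and (2.7) now give $\Delta(\lambda f)\le L(4K\lambda f)+e^{-c'/\lambda}$. By Lemma 2.2,

$$\Psi(\lambda f)\le C'\big(L(4K\lambda f)+e^{-c'/\lambda}\big),$$

with $C'\ge1$ depending only on $m$. Move $C'$ inside $L$ by convexity and choose $c$ small enough. ∎

## 3. Applications

In this section $c$ and $C$ may change from line to line. Unless stated otherwise, $G(x)=x^m$, so that $\omega(\delta)=G^*(1)\max(\delta^\beta,\delta)$. Since $Z^f$ is a martingale on $[0,1)$, the map $t\mapsto E|Z^f_t|^m$ is nondecreasing.

**3.1 The claims that concentrate.**

*Proof of Theorem 1.2.* We may assume $|f(x)|\le1+|x|$.

*Step 1: the criterion.* By (1.1) and Theorem 1.1, inequality (1.2) is equivalent to $\Psi(\lambda f)=O(\lambda^m)$. Conditions (a) and (b) imply this by Lemma 2.2.

Conversely, suppose that $\lambda^{-m}\Psi(\lambda f)$ is bounded along a sequence tending to zero. Along it, $f_\lambda:=(\lambda f)^\sharp/\lambda\to f$ in $L^1(\gamma)$. For $0<\tau<1$, the kernel $\nabla\varphi_\tau(x-y)/\varphi_1(y)$ is bounded in $y$, so $\nabla H_\tau f_\lambda\to\nabla H_\tau f$ pointwise. Fatou's lemma gives

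$$\liminf_{\lambda\downarrow0}\lambda^{-m}\Psi(\lambda f)\ge I(f). \tag{3.1}$$

Hence (a) is necessary. Condition (b) is necessary because $\Delta\le\Psi$.

*Step 2: the case $m>d+2$.* We use a Morrey-type estimate. Put

$$\delta_k:=2^{-k},\qquad\tau_k:=4^{-k},\qquad F_k:=\nabla H_{\tau_{k+2}}f,\qquad e_{jk}:=\tau_kH_{4\tau_j}|F_k|^m\quad(k\ge j).$$

If $|y-x|\le\delta_j$ and $\tau_k/8\le s\le\tau_k$, then

$$\varphi_s(z-y)+\sqrt s\,|\nabla\varphi_s(z-y)|\le C2^{d(k-j)}\varphi_{4\tau_j}(z-x).$$

The heat equation gives

$$H_{\tau_k}f-H_{\tau_{k+1}}f=\frac12\int_{\tau_{k+1}}^{\tau_k}\operatorname{div}H_{s-\tau_{k+2}}F_k\,ds,\qquad\nabla H_{\tau_j}f=H_{\tau_j-\tau_{j+2}}F_j.$$

By Hölder's inequality, for $|y-x|\le\delta_j$,

$$|H_{\tau_k}f(y)-H_{\tau_{k+1}}f(y)|^m\le C\delta_j^{m-2}2^{-(m-d-2)(k-j)}e_{jk}(x),$$

$$|H_{\tau_j}f(y)-H_{\tau_j}f(x)|^m\le C\delta_j^{m-2}e_{jj}(x).$$

Now sum over $k$, using that $H_{\tau_k}f\to f$ a.e. For $x,y$ outside a null set with $|y-x|\le\delta_j$, we obtain

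$$|f(y)-f(x)|^m\le C\delta_j^{m-2}S_j(x),\qquad S_j:=\sum_{k\ge j}2^{-(m-d-2)(k-j)/2}e_{jk}.$$

If also $|y-x|>\delta_{j+1}$, Young's inequality and the identity $(m-2)r/m=\beta$ give $\Gamma(x,y-x)\le C\lambda^mS_j(x)$. By (2.6), for small $\lambda$ and a.e. $x\in B$,

$$(\lambda f)^\sharp(x)-\lambda f(x)\le C\lambda^m\sum_{j\ge2}S_j(x)1_{\{\delta_j|x|\le2\}}.$$

For $j\ge2$, $\delta_j|x|\le2$ and $\tau\le\tau_j$, one has

$$\varphi_1(x)\le\varphi_{1-\tau}(x+w)\exp\big(4+4|w|/\delta_j+|w|^2\big).$$

The integral of this exponential against $\varphi_{4\tau_j}(w)\,dw$ is bounded uniformly in $j\ge2$. Therefore

$$\int_{\{\delta_j|x|\le2\}}e_{jk}\,d\gamma\le C\tau_kE\big|Z^f_{1-\tau_{k+2}}\big|^m.$$

Summing over $j\le k$ and then over $k$, and using (2.7), gives $\Delta(\lambda f)\le C\lambda^mI(f)+e^{-c/\lambda}$. Thus (a) implies (b).

*Step 3: the case $2<m\le d+2$.* Let

$$\psi_N(x):=\frac1N\sum_{k=N}^{2N-1}e^{-4^k|x|^2/2},$$

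so that $0\le\psi_N\le\psi_N(0)=1$. Put $\xi:=|x|+\sqrt\tau$. The gradient of $H_\tau$ applied to the $k$-th exponential is at most $C2^{-kd}(2^{-k}+\xi)^{-d-1}$. Hence

$$N|\nabla H_\tau\psi_N(x)|\le C\min\{4^N,\ \xi^{-1},\ 2^{-Nd}\xi^{-d-1}\}.$$

The image of $dx\,d\tau$ under $\xi$ is a multiple of $\xi^{d+1}d\xi$. Splitting at $\xi=4^{-N}$ and $\xi=2^{-N}$, and using $m\le d+2$, we find

$$\iint|\nabla H_\tau\psi_N|^m\,dx\,d\tau\le CN^{1-m}.$$

The density of $W_t$ is uniformly bounded for $t\ge1/2$, and $E|Z_t|^m$ is nondecreasing. Thus $I(\psi_N(\cdot-a))\to0$ for every $a$. Clearly $\gamma(\psi_N(\cdot-a))\to0$ as well.

Let $U$ be the unit ball and $\lambda_j:=2^{-j^2}$. We construct functions $f_j$, $j\ge1$, inductively. Put $g_j:=\sum_{i<j}2^{-i}f_i$, which is uniformly continuous. Choose $\eta_j>0$ such that $\omega(\eta_j)\le2^{-j-1}\lambda_j$ and such that $g_j$ varies by at most $2^{-j-2}$ over distances up to $\eta_j$. Take a finite $\eta_j$-net $A_j$ of $U$, and set

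$$f_j:=\sum_{a\in A_j}\psi_{N_j}(\cdot-a).$$

Here $N_j$ is so large that $f_j\le2$, $I(f_j)\le1$ and $\gamma(f_j)\le\gamma(U)/8$.

The function $f:=\sum_j2^{-j}f_j$ is bounded and continuous, and it satisfies (a) by Minkowski's inequality. Testing the sup-convolution at the nearest point of $A_j$ gives

$$(\lambda_jf)^\sharp\ge\lambda_j(g_j+2^{-j-1})\quad\text{on }U.$$

Since $\gamma(f-g_j)\le2^{-j-2}\gamma(U)$, it follows that

$$\Delta(\lambda_jf)\ge2^{-j-2}\lambda_j\gamma(U)=\tfrac14\gamma(U)\lambda_j^{1+1/j}.$$

Theorem 1.1 completes the proof. ∎

**3.2 Hölder claims and transport-type inequalities.** For $0<\theta\le1$, let $\Lambda_\theta$ be the set of $f$ with $|f(x)-f(y)|\le|x-y|^\theta$ for all $x,y$. The symbol $\asymp$ denotes equality up to constant factors as $\lambda\downarrow0$.

**Proposition 3.1.** *For $G(x)=x^m$ with $m>2$,*

$$\sup_{f\in\Lambda_\theta}L(\lambda f)\asymp\begin{cases}\lambda^m&\text{if }\theta>1-2/m,\\ \lambda^m\log(1/\lambda)&\text{if }\theta=1-2/m,\\ \lambda^{\beta/(\beta-\theta)}&\text{if }\theta<1-2/m.\end{cases}$$

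*In particular, a quadratic bound holds on $\Lambda_\theta$ for small $\lambda$ if and only if $\theta\ge(m-2)/(2m-2)$.*

*Proof.* We may take $f(0)=0$. By Theorem 1.1 it suffices to estimate $\Psi$. The function $h:=(\lambda f)^\sharp$ belongs to $\lambda\Lambda_\theta$, so the argument for (2.4) gives $|\nabla H_\tau h|\le C\lambda\tau^{(\theta-1)/2}$.

If $\theta\ge\beta$, then $\lambda f$ is regular for small $\lambda$. Since $\beta>1-2/m$, we get $\Psi(\lambda f)\le C\lambda^m$.

If $\theta<\beta$, put $\delta:=\lambda^{1/(\beta-\theta)}$. Then $h-\lambda f\le C\delta^\beta$. Using (2.3) and (2.4) for $\tau\le\delta^2$, we get

$$\Psi(\lambda f)\le C\delta^\beta+C\lambda^m\int_{\delta^2}^1\tau^{m(\theta-1)/2}\,d\tau.$$

This gives all three upper bounds.

The lower bound $c\lambda^m$ follows from (3.1). For $\theta\le1-2/m$, take

$$f(x):=\sum_{k\ge0}2^{-\theta k}\cos(2^kx_1),$$

a multiple of which lies in $\Lambda_\theta$. Then $h$ is a $2\pi$-periodic function of $x_1$. Its Fourier coefficient $h_k$ for $\cos(2^kx_1)$ satisfies

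$$|h_k-\lambda2^{-\theta k}|\le C\Delta(\lambda f),\qquad|h_k|\le C2^{-\beta k}.$$

Choose the least $k$ with $\lambda2^{(\beta-\theta)k}\ge2C$. This gives $\Delta(\lambda f)\ge c\delta^\beta$, which settles the case $\theta<1-2/m$.

For $\theta=1-2/m$ we may assume $\Delta(\lambda f)\le\lambda^2$, since otherwise the lower bound holds already. Then $h_k\ge\frac12\lambda2^{-\theta k}$ for $1\le k\le c\log(1/\lambda)$. For these $k$ and $\tau\in[4^{-k-1},4^{-k}]$, the corresponding Fourier coefficient of $\partial_1H_\tau h$ has modulus at least $c\lambda2^{(1-\theta)k}$. Hence $E|Z^h_{1-\tau}|^m\ge c\lambda^m4^k$. Summing over $k$ gives $I(h)\ge c\lambda^m\log(1/\lambda)$. ∎

Convex conjugation in $\lambda$, as in [10, Section 3.1], turns this and (1.1) into a sharp statement on transport-type inequalities.

**Corollary 3.2.** *Let $G(x)=x^m$ with $m>2$. There is $K<\infty$ such that*

$$\sup_{f\in\Lambda_\theta}\big(E_Q[f(W_1)]-E[f(W_1)]\big)\le K\alpha(Q)^{1/r}$$

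*for all $Q\sim P$ with bounded density if and only if $\theta>1-2/m$.*

**3.3 Digital options.** Our last example is a discontinuous claim. It includes a generator of exponential growth.

**Proposition 3.3.** *Let $f:=1_{\{x_1>0\}}$. For $G(x)=x^m$,*

$$L(\lambda f)\asymp\begin{cases}\lambda^m&\text{if }2<m<3,\\ \lambda^3\log(1/\lambda)&\text{if }m=3,\\ \lambda^{(2m-3)/(m-2)}&\text{if }m>3.\end{cases}$$

*For $G(x)=e^x-1-x-x^2/2$, one has $L(\lambda f)\asymp\lambda^2/\log(1/\lambda)$.*

*Proof.* Define $\delta$ by $\omega(\delta)=2\lambda$. The function $h:=(\lambda f)^\sharp$ depends only on $x_1$. It equals $\lambda-\frac12\omega(|x_1|)$ on $[-\delta,0]$ and is constant on each side of that interval. Hence $\Delta(\lambda f)\asymp\lambda\delta$, and

$$|Z^h_{1-\tau}|=\int\varphi_\tau(W^1_{1-\tau}-y)\,dh(y),$$

where $\varphi_\tau$ is now one-dimensional and $dh$ has mass $\lambda$ on $[-\delta,0]$.

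In particular $E|Z^h_t|\le C\lambda$. By (2.3) and (2.4), $G(|Z^h_{1-\tau}|)\le|Z^h_{1-\tau}|/\sqrt\tau$. Thus the times $\tau\le\delta^2$ contribute at most $C\lambda\delta$ to $I(h)$. For $\tau\ge\delta^2$, the displayed formula gives $E|Z^h_{1-\tau}|^m\asymp\lambda^m\tau^{(1-m)/2}$, uniformly in $\tau$.

For the power generator we conclude that

$$\Psi(\lambda f)\asymp\lambda\delta+\lambda^m\int_{\delta^2}^1\tau^{(1-m)/2}\,d\tau,\qquad\delta\asymp\lambda^{1/\beta}.$$

This gives the three stated orders.

The exponential generator satisfies (H) with $m=3$, and $\omega(\delta)\sim\delta\log(1/\delta)$. For small $\lambda$ and $\tau\ge\delta^2$,

$$|Z^h_{1-\tau}|\le\lambda/\delta\le\tfrac23\log(1/\delta).$$

Since $G(x)\le x^3e^x$, these times contribute at most $C\delta^{-2/3}\lambda^3\log(1/\delta)=o(\lambda\delta)$. Hence $\Psi(\lambda f)\asymp\lambda\delta\asymp\lambda^2/\log(1/\lambda)$. In every case Theorem 1.1 transfers the order from $\Psi$ to $L$. ∎
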